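# A Rank Dichotomy for Risk-Averse Planning with Inter-Temporal Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential decision problems such as trading, risk is monitored on many time scales, from a single step to the whole episode. Reward volatility was proposed as a risk measure that is tractable because it has no inter-temporal terms and obeys a linear Bellman equation. We determine which measures are tractable among all smooth functions of finitely many expectations of analytic, discounted functions of the reward sequence. The answer depends on one number, the *rank*, which counts the directions in which past rewards can affect the objective. If the rank is finite, there is a fully polynomial approximation scheme, which builds its own state augmentation from function evaluations. If it is infinite, near-optimal policies need superpolynomially many memory states, and no such scheme exists under the Exponential Time Hypothesis. For moment-based criteria, a finite system of linear Bellman equations is therefore necessary as well as sufficient. The volatility of a moving average of rewards is tractable exactly when the weights have a rational generating function. Finally, rolling-window volatility is NP-hard to optimize to inverse-polynomial accuracy, although both the per-step and the whole-episode problems take polynomial time.

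## 1 Introduction

Reinforcement Learning (RL) is increasingly applied to tasks in which the expected return is only part of the objective. Risk has been modeled through the variance of the return (Sobel 1982; Mannor and Tsitsiklis 2011) and through utility functions (Bäuerle and Rieder 2014). Bisi et al. (2020) observed that a trader is also judged on daily results, and proposed to penalize the *reward volatility*, the variance of the per-step reward. They traced its tractability to two features: it does not couple rewards earned at different times, and it satisfies a linear Bellman equation.

Many measures lie between the single step and the whole episode. A desk may be monitored on its last ten days, on an exponentially weighted average, or on a nonlinear function of its whole history. The usual approach is to search by hand for a few statistics of the past and add them to the state. If the search fails, it does not tell us whether some other algorithm could succeed. Nor does it tell us whether a linear Bellman equation is a convenience or a necessity.

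The main contribution of this paper is a dichotomy that settles both questions for analytic criteria. We attach to each criterion a *rank*, defined by first derivatives alone. Finite rank yields efficient planning over all history-dependent policies. Infinite rank rules out policies with polynomially many memory states, and under a standard hypothesis it rules out every efficient algorithm. In both directions the exponent of the complexity grows linearly with the rank.

The positive direction has to turn an infinitesimal condition into a global finite summary of the past. We do this with a packing bound that is independent of the length of the history. The negative direction shows that a criterion of large rank can store data that the state does not contain.

After some background (Section 2), Section 3 defines the rank and states the dichotomy. Section 4 gives the algorithm and Section 5 the lower bounds. Earlier work is discussed in Section 6. Section 7 applies the results to Bellman equations and to moving averages. All proofs are in Appendix A.

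## 2 Preliminaries

A Markov Decision Process (MDP) $M$ has finitely many states, finitely many actions in each state, rational initial and transition probabilities, and rational rewards $\mathcal R(s,a)\in[-1,1]$. We write $R_t=\mathcal R(s_t,a_t)$. The size $|M|$ is the bit length of a description that lists the nonzero probabilities.

A policy $\pi$ may be randomized and history-dependent. It has *$K$ memory states* if there is a variable $z_t$ with $K$ possible values, and with $z_0$ fixed, such that $(a_t,z_{t+1})$ is drawn from a distribution depending only on $(t,s_t,z_t)$.

A *word* is a finite sequence in $[-1,1]$, padded with zeros when an infinite sequence is needed. We write $pq$ for a past $p$ followed by a future $q$.

### 2.1 Efficient planning

For an objective $\eta_\pi$, let $\eta^*=\sup_\pi\eta_\pi$. A policy is *$\epsilon$-optimal* if $\eta_\pi\ge\eta^*-\epsilon$. A *fully polynomial-time approximation scheme* (FPTAS) returns such a policy, and a number within $\epsilon$ of $\eta^*$, in time polynomial in $|M|$ and $1/\epsilon$. The objective is fixed unless stated otherwise.

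The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$. It implies the same for 3-coloring (Impagliazzo, Paturi, and Zane 2001). Splitting the vertices into $k$ groups reduces 3-coloring to $k$-Clique on at most $k3^{\lceil n/k\rceil}$ vertices. This gives the standard consequence that we use (see Chen et al. 2006):

> Under ETH there are constants $c_0>0$ and $k_0$ such that, for every fixed $k\ge k_0$, $k$-Clique on $B$ vertices cannot be decided in time $O(B^{c_0k})$.

## 3 Risk Measures

We study objectives of the form
$$\eta_\pi=\Phi\big(\mathbb E_\pi[U(R_0,R_1,\dots)]\big),\tag{1}$$
where $U=(U_1,\dots,U_m)$ is a nonconstant function of the reward sequence and $\Phi:\mathbb R^m\to\mathbb R$ is twice continuously differentiable. We call (1) an **analytic criterion** if the following conditions hold.

- **(A1) Analyticity.** There is an open rectangle $\Omega\subset\mathbb C$ containing $[-1,1]$ such that, for every $T$, each $U_i$ extends from words of length $T$ to a holomorphic function on $\Omega^T$ of modulus at most $1$.
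- **(A2) Discounting.** There are $C$ and $\theta\in(0,1)$ with $\|U(r)-U(r_0\cdots r_{T-1})\|_\infty\le C\theta^T$ for all $r$ and $T$.
- **(A3) Computability.** The values of $U$ on rational words, and of $\Phi$ on rational points of $[-2,2]^m$, can be computed to $b$ bits in time polynomial in $b$ and the input length.
- **(A4) No redundancy.** The gradients of $\Phi$ on the convex hull of the range of $U$ span $\mathbb R^m$.

In (A1), any bound independent of $T$ will do, after rescaling. Condition (A4) only excludes unused components: if it fails, $\eta_\pi$ depends only on the projection of $U$ onto the span of the gradients.

Fix a discount factor $\gamma\in(0,1)$ and a risk aversion $\lambda>0$, both rational, and let $J_\pi=(1-\gamma)\mathbb E_\pi\sum_t\gamma^tR_t$. The mean-volatility objective $J_\pi-\lambda\nu^2_\pi$ of Bisi et al. (2020) corresponds to
$$U(r)=(1-\gamma)\sum_t\gamma^t\,(r_t,\;r_t^2),\qquad\Phi(a,b)=a-\lambda(b-a^2).$$
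Mean-variance uses the same $\Phi$ with $U=(G,G^2)$, where $G=\sum_t\gamma^tr_t$. The class also contains exponential utilities of rewards or returns, higher-moment and autocorrelation penalties, and Sharpe ratios with a regularized denominator.

The **rank** of the criterion is
$$D=\sup_{t\ge1}\ \sup_{p\in[-1,1]^t}\ \dim\operatorname{span}\{\nabla_pU_i(pq):\ q\text{ a word},\ 1\le i\le m\}.\tag{2}$$
It is a positive integer or $\infty$, and it does not involve any MDP.

**Theorem 1 (Dichotomy).** *For an analytic criterion, consider the following statements:*

1. *The rank is finite.*
2. *Every MDP has an $\epsilon$-optimal policy with $\mathrm{poly}(|M|,1/\epsilon)$ memory states.*
3. *There is an FPTAS.*

*Statements 1 and 2 are equivalent and imply Statement 3. Under ETH, all three are equivalent.*

Mean-volatility has rank 2 and mean-variance has rank 1, so inter-temporal terms are not in themselves an obstacle. To see what is, compare the penalties $\sum_t\gamma^tr_tr_{t+1}$ and $\sum_t\gamma^tr_tr_{2t}$. Both have one cross term per step. In the first, only the latest reward interacts with the future, and the rank is 2. In the second, half of the past interacts with the future, each reward through its own partner, and the rank is infinite.

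## 4 Risk-Averse Planning with Finite Rank

Two pasts can be merged if no future tells them apart by much. We therefore need to bound the number of distinguishable pasts. The constant rank theorem gives $D$ local coordinates near a generic past, but it does not control how many such charts are needed. We avoid charts by using interpolation determinants (Bombieri and Pila 1989; Laurent 1994).

Say that a family of functions on $\Omega^t$ has *rank at most $D$* if its members are holomorphic, real on $[-1,1]^t$, and have gradients spanning at most $D$ dimensions at each point of $[-1,1]^t$.

**Lemma 2.** *There is $\beta\in(0,1)$, depending only on $\Omega$, with the following property. If $f_1,\dots,f_n$ have rank at most $D$ and modulus at most $A$, then for all $p_1,\dots,p_n\in[-1,1]^t$,*
$$\big|\det[f_i(p_j)]\big|^{1/n}\le nA\,\beta^{\kappa_n/2},\qquad\kappa_n=\lfloor(n/2)^{1/D}\rfloor.$$

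Composing the functions with further holomorphic maps cannot increase the rank. Hence we can apply Lemma 2 twice: first to the family itself, and then to Gaussian bumps built from it.

**Lemma 3 (Packing).** *Let $\mathcal F$ have rank at most $D$ and modulus at most $1$, and let $0<\delta\le1/2$. Suppose that every two of $n$ points $p_j\in[-1,1]^t$ satisfy $|f(p_j)-f(p_{j'})|\ge\delta$ for some $f\in\mathcal F$. Then*
$$n\le\delta^{-2D}\,\mathrm{polylog}(1/\delta),$$
*with constants depending only on $\Omega$ and $D$.*

The bound depends neither on the length $t$ of the past nor on the number of futures.

### 4.1 Building the augmented state

An algorithm cannot compare two pasts on all futures. A sparse grid of test futures (Smolyak 1963) is enough.

**Lemma 4.** *For integers $0\le n\le T$ and $\Delta\ge1$, one can list in time $2^{O(T+\Delta)}$ a set $Q_n\subset[-1,1]^n$ of rational points with the following property. If $f$ is holomorphic on $\Omega^n$, $|f|\le2$ there, and $|f|\le12^{-\Delta}$ on $Q_n$, then $|f|\le2^{T+2-\Delta}$ on $[-1,1]^n$.*

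Discounting allows $T=O(\log(1/\epsilon))$, so these sets have polynomial size.

---

**Algorithm 1: Planning with automatic state augmentation**

**Input:** MDP $M$, accuracy $\epsilon$.

1. Take the least $T\ge1$ with $C\theta^T\le\epsilon$. Set $\Delta=T+2+\lceil\log_2(T/\epsilon)\rceil$ and $\tau=12^{-\Delta}$. Let $P_0$ contain the empty word.
2. For $t=0,\dots,T-1$, start with $P_{t+1}$ empty. For each $p\in P_t$ and each reward value $r$ of $M$:
   - Compute the signature $(U(prq))_{q\in Q_{T-t-1}}$ to accuracy $\tau/8$.
   - If some $p'\in P_{t+1}$ has a signature within $\tau/2$ of it in every entry, set $\mathrm{next}_t(p,r)=p'$.
   - Otherwise add $pr$ to $P_{t+1}$ and set $\mathrm{next}_t(p,r)=pr$.
3. Form the $T$-step MDP with states $(s_t,p_t)$, where $p_{t+1}=\mathrm{next}_t(p_t,R_t)$. Its terminal vector payoff is the computed value of $U(p_T)$.
4. For each cell of an $\epsilon$-grid of $[-2,2]^m$, use linear programming to find a policy whose expected payoff lies in the cell, if there is one.
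5. Among these, return the policy with the largest value of $\Phi$, evaluated to accuracy $\epsilon$, together with that value.

---

We call $U$ *polynomial of degree $d$* if, on words of each length, its components are polynomials of total degree at most $d$.

**Theorem 5.** *Suppose that $D<\infty$, and let $T=O(\log(1/\epsilon)/(1-\theta))$ be the truncation horizon.*

1. *Every MDP has an $\epsilon$-optimal policy with $(T/\epsilon)^{2D}\,\mathrm{polylog}(T/\epsilon)$ memory states. Its memory update reads only the time and the reward, and is the same for all MDPs.*
2. *Algorithm 1, run with a constant fraction of $\epsilon$, is an FPTAS. It takes time $O((|M|/\epsilon)^{a(D+m)})$, where $a$ depends only on $\Omega$, $\theta$ and the polynomial in (A3).*
3. *If $U$ is polynomial of fixed degree, the time can be made polynomial in $|M|$, $1/\epsilon$ and $T$, with an exponent independent of $\theta$.*

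## 5 Lower Bounds for Large Rank

The reduction may design the MDP, but it must use the criterion as given. It stores data in small perturbations of early rewards, and retrieves them by perturbing the probabilities of a few fixed futures.

A *lottery* is a distribution with rational weights on finitely many rational words. If $v$ is the mean of $U$ under a lottery, we call $u=\langle\nabla\Phi(v),U\rangle$ its *local utility*, following Machina (1982).

Take a local utility $u$, a rational past $p\in(-1,1)^t$, and rational words $q^1,\dots,q^N$. Let $\Gamma$ be the $t\times N$ matrix with columns $\nabla_pu(pq^j)$, and let
$$S=\Big\{w\in\mathbb R^N:\ \sum_jw_j=0,\ \ \sum_jw_j\,u(pq^j)=0\Big\}.$$
These data form a **$k$-register** if there is a set $I\subseteq\{0,\dots,t-2\}$ of $3k$ times such that $w\mapsto(\Gamma w)_I$ maps $S$ onto $\mathbb R^I$. In that case we can adjust the marginal values of $3k$ past rewards independently, while keeping the value at $p$ unchanged.

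**Lemma 6.** *If $D\ge3m(k+1)$, there is a $k$-register.*

A register lets an MDP run the following *quiz*.

1. Symbols $x_1,\dots,x_k\in\{1,\dots,B\}$ are produced in order, either all by the agent or all independently and uniformly at random.
2. A question $F$ is drawn uniformly from a given collection of one- or two-element sets of indices.
3. The agent picks an answer $(a_i)_{i\in F}$ from a nonempty list attached to $F$.

The score is $\sum_{i\in F}\cos(2\pi(x_i-a_i)/B)$. Each correctly repeated symbol contributes $1$, and each wrong one at most $1-8/B^2$.

**Lemma 7 (Simulation).** *Fix a $k$-register. For all large $B$, any quiz can be converted in time $O(B^3)$ into an MDP with $|M|\le B^3$. The MDP runs the quiz with probability $B^{-6}$, and its state at answering time is the question alone. Uniformly over policies,*
$$\eta_\pi=\eta_0+\alpha B^{-9}\,\mathbb E_\pi[\mathrm{score}\mid\text{the quiz is run}]+O(B^{-12}).\tag{3}$$
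*Here $\alpha>0$ is a constant, and $\eta_0$ is efficiently computable and independent of $\pi$.*

The MDP never holds more than one of the $x_i$, yet the objective penalizes the agent for misreporting any of them. Random symbols then force the agent to use memory. Symbols chosen by the agent act as a commitment, which the MDP can check against a graph.

**Theorem 8.** *Suppose that $D\ge3m(k+1)$ for an integer $k\ge1$.*

1. *There are instances $(M,\epsilon)$ with arbitrarily small $\epsilon$ on which every $\epsilon$-optimal policy needs at least $\frac12(|M|/\epsilon)^{k/15}$ memory states.*
2. *Under ETH, there are absolute constants $c_1>0$ and $k_1$ such that, if $k\ge k_1$, no algorithm approximates $\eta^*$ within $\epsilon$ in time $O((|M|/\epsilon)^{c_1k})$.*

When $D=\infty$, this holds for every $k$. Theorems 5 and 8 together prove Theorem 1.

## 6 Related Works

This paper connects two lines of research. The first is risk-averse control. Per-step variance penalties go back to Filar, Kallenberg, and Lee (1989). After Bisi et al. (2020), they were treated by policy iteration (Zhang, Liu, and Whiteson 2021) and by global search (Xia and Ma 2023). For the return variance, Mannor and Tsitsiklis (2011) proved NP-hardness of the exact problem and gave pseudopolynomial approximations. Long-run variants were studied by Brázdil et al. (2013).

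Summarizing the history in an enlarged state is classical (Kreps 1977; Bäuerle and Rieder 2014). There the summary is supplied with the criterion. The closest classification results concern functionals of the return. Rowland et al. (2019) and Marthe, Garivier, and Vernade (2023) determine which of them can be evaluated or optimized exactly by dynamic programming. Theorem 1 covers functions of the whole reward sequence, and its lower bound applies to all algorithms.

Window objectives appear in verification (Bordais, Guha, and Raskin 2019). Klaška et al. (2024) prove NP-hardness when the function that scores the window is part of the input. In Theorem 11 below, the penalty is the ordinary variance.

The second line concerns the dimension of nonlinear systems and maps. Jacobian ranks such as (2) are familiar in realization theory (Sontag 1979). The algebraic equivalence in Theorem 9 is a time-varying counterpart of Sontag's results on responses of bounded degree. What we add is its computational meaning.

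Yomdin (1983) bounds the covering numbers of images of low-rank smooth maps, with constants that depend on the dimension of the domain. Lemma 3 has no such dependence, which matters because our dimension grows with the accuracy. Its proof also uses the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). Merging words by test suffixes, as Algorithm 1 does, comes from automata learning (Angluin 1987).

## 7 Applications

### 7.1 Linear Bellman equations

A *linear Bellman system of order $N$* consists of matrices $A_t(r)$ and bounded measurable matrix-valued functions $\Psi_t$ of the reward sequence, each with at most $N$ rows, such that
$$\Psi_0=U^\top,\qquad\Psi_t(rq)=A_t(r)\,\Psi_{t+1}(q)$$
for every reward $r$ and every sequence $q$. For any Markov policy, $X_t(s,a)=\mathbb E_\pi[\Psi_t(R_t,R_{t+1},\dots)\mid s_t=s,a_t=a]$ then satisfies
$$X_t(s,a)=A_t(\mathcal R(s,a))\;\mathbb E_{s',a'}[X_{t+1}(s',a')].$$
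Constant rows of $\Psi_t$ account for the usual additive reward terms.

**Theorem 9.** *Let $U$ be polynomial of degree $d$. If $D<\infty$, there is a linear Bellman system of order $\binom{D+d}{d}$. Conversely, a system of order $N$ implies $D\le N$. Hence, under ETH, a polynomial analytic criterion has an FPTAS if and only if it has a linear Bellman system of finite order.*

For moment-based risk, the emphasis that Bisi et al. (2020) place on linearity is thus justified, provided that systems of equations are allowed.

### 7.2 Volatility of moving averages

Let $(h_j)_{j\ge0}$ be nonnegative, summable weights, not all zero, with $h_j$ computable to $b$ bits in time $\mathrm{poly}(j,b)$. Put $h(z)=\sum_jh_jz^j$ and $Y_t=\sum_{j\le t}h_jR_{t-j}$. The normalized discounted mean of $Y_t$ is $h(\gamma)J_\pi$, and its volatility is
$$\nu^2_{h,\pi}=(1-\gamma)\,\mathbb E_\pi\sum_t\gamma^t\big(Y_t-h(\gamma)J_\pi\big)^2.$$
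Reward volatility is the case $h(z)=1$.

**Theorem 10.** *Consider either $J_\pi-\lambda\nu^2_{h,\pi}$ or $(1-\gamma)\mathbb E_\pi\sum_t\gamma^t\varphi(Y_t)$, where $\varphi$ is a real entire function, efficiently computable on bounded intervals, with $\varphi''(0)\ne0$. The rank is finite if and only if $h(z)$ is a rational function. In particular:*

| Weights | Rank |
|---|---|
| Positive mixture of $n$ distinct decaying exponentials | $n\le D\le n+2$ |
| Average of the last $L$ rewards | $L-1\le D\le L+1$ |
| Power law $h_j=(1+j)^{-a}$, $a>1$ | $D=\infty$ |

For rolling windows, the obstruction is already present when all parameters are polynomially bounded.

**Theorem 11.** *Let $h_j=1/L$ for $j<L$ and $h_j=0$ otherwise, let $\gamma=1-1/L$, and let $\eta_\pi=J_\pi-\nu^2_{h,\pi}$. Given $M$, and given $L\ge2$ and $1/\epsilon$ in unary, it is NP-hard to approximate $\eta^*$ within $\epsilon$. Moreover, on some instances with $|M|$ and $1/\epsilon$ polynomial in $L$, every $\epsilon$-optimal policy needs $2^{\Omega(L)}$ memory states.*

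By Theorem 5, mean-volatility and mean-variance both take polynomial time at this discount factor and accuracy. Unless P = NP, the intermediate time scale is harder than either extreme.

## 8 Conclusions

For analytic risk criteria, finite rank is equivalent to polynomial memory and, under ETH, to efficient planning. The rank is read from the derivatives of the criterion. When it is finite, a suitable state augmentation can be built automatically.

Some questions remain. The upper and lower exponents are both linear in the rank, but their constants do not match. For non-polynomial criteria, the exponent of Algorithm 1 also depends on the discount. Finally, the dichotomy does not cover non-smooth measures such as the Conditional Value at Risk. Nor does it cover criteria built from infinitely many expectations, such as the infinite-horizon inhomogeneous volatility of Cacciamani et al. (2026).

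## A Proofs

### A.1 Counting distinguishable pasts

**Proof of Lemma 2.** The case $n=1$ is trivial, so let $n\ge2$. The minors of order $D+1$ of the Jacobian of $f=(f_1,\dots,f_n)$ vanish on the real cube. By the identity theorem, they vanish on $\Omega^t$.

Apply a Riemann map of $\Omega$ in each coordinate. We may then assume that $f$ is defined on the unit polydisc and that $\|p_j\|_\infty\le\beta$, where $\beta<1$ depends only on $\Omega$. For $z$ in the polydisc and small $\zeta\in\mathbb C$, set
$$\phi_z(\zeta)=\det[f_i(z+\zeta p_j)].$$

Suppose first that the Jacobian attains its maximal rank at $z$. By the constant rank theorem, $f_i=g_i\circ\psi$ near $z$, where $g_i$ and $\psi$ are holomorphic, $\psi$ has at most $D$ components, and $\psi(z)=0$.

There are at most $\kappa_n^D\le n/2$ monomials of degree less than $\kappa_n$ in these components. So the vectors $c\in\mathbb C^n$ for which $\sum_ic_if_i$ vanishes to order at least $\kappa_n$ at $z$ form a space of dimension at least $n/2$. After a constant invertible row operation, at least $n/2$ rows of the determinant are $O(\zeta^{\kappa_n})$. Thus $\phi_z$ vanishes at $0$ to order at least $n\kappa_n/2$.

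Points of maximal rank are dense, and the Taylor coefficients of $\phi_z$ are continuous in $z$. The same order of vanishing therefore holds for $\phi_0$. This function is holomorphic for $|\zeta|<1/\beta$ and bounded by $n!A^n\le(nA)^n$. The Schwarz lemma gives $|\phi_0(1)|\le(nA)^n\beta^{n\kappa_n/2}$. ∎

**Proof of Lemma 3.** Assume $n\ge2$, and replace $\mathcal F$ by a finite subfamily that still separates all pairs.

*Step 1: few functions suffice.* Let $\sigma=\delta/4$. Among the square submatrices of $[f(p_j)]_{f\in\mathcal F,\,j\le n}$, choose one that maximizes $|\det|/\sigma^\ell$, where $\ell$ is its size. The empty matrix is allowed and has determinant $1$. The chosen determinant has modulus at least $\sigma^\ell$. If $\ell\ge1$, Lemma 2 gives $\sigma\le\ell\beta^{\kappa_\ell/2}$. Hence
$$\ell=O(\log^D(1/\delta)).$$

Let $f_1,\dots,f_\ell$ be the chosen rows. For $f\in\mathcal F$, let $\sum_ic_if_i$ interpolate $f$ at the chosen columns. Cramer's rule and maximality give $|c_i|\le1$.

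Bordering the submatrix with the row $f$ and the column $p_j$ multiplies its determinant by $f(p_j)-\sum_ic_if_i(p_j)$. By maximality, this factor has modulus at most $\sigma$. Taking $f$ to separate $p_j$ from $p_{j'}$, we get $\sum_i|f_i(p_j)-f_i(p_{j'})|\ge\delta/2$. In particular $\ell\ge1$, and by Cauchy–Schwarz,
$$\sum_{i\le\ell}\big(f_i(p_j)-f_i(p_{j'})\big)^2\ge\frac{\delta^2}{4\ell}\qquad(j\ne j').\tag{4}$$

*Step 2: Gaussian bumps.* Put $\Lambda=4\ell\delta^{-2}\ln(2n)$ and
$$g_j(z)=\exp\Big(-\Lambda\sum_{i\le\ell}\big(f_i(z)-f_i(p_j)\big)^2\Big).$$
These functions have rank at most $D$, by the chain rule, and modulus at most $e^{4\ell\Lambda}$. The symmetric matrix $[g_j(p_{j'})]$ has unit diagonal. By (4), its other entries lie in $[0,1/(2n)]$, so all its eigenvalues are at least $1/2$. Lemma 2 gives $1/2\le ne^{4\ell\Lambda}\beta^{\kappa_n/2}$, that is,
$$\tfrac12\kappa_n\ln(1/\beta)\le\big(1+16\ell^2\delta^{-2}\big)\ln(2n).$$
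Therefore $n^{1/D}/\ln(2n)=O(\delta^{-2}\log^{2D}(1/\delta))$, which proves the claim. ∎

### A.2 Planning with finite rank

**Proof of Lemma 4.** We first treat polynomials. Let $X_0=\{0\}$. For $j\ge1$, let $X_j$ consist of $j+1$ equally spaced points of $[-1,1]$, including the endpoints. Let $\mathcal I_j$ be Lagrange interpolation on $X_j$. Its $i$-th basis polynomial is bounded by $\binom ji$ on $[-1,1]$, so $\|\mathcal I_j\|\le2^j$.

Set $\mathcal E_0=\mathcal I_0$ and $\mathcal E_j=\mathcal I_j-\mathcal I_{j-1}$, so that $\|\mathcal E_j\|\le3^j$. We have $\mathcal E_jx^a=0$ for $j>a$, and $\sum_{j\le a}\mathcal E_jx^a=x^a$. Checking on monomials, every polynomial $P$ of total degree at most $\Delta$ in $n$ variables satisfies
$$P=\sum_{j_1+\dots+j_n\le\Delta}(\mathcal E_{j_1}\otimes\dots\otimes\mathcal E_{j_n})P.$$
The right side uses only the values of $P$ on
$$Q=\bigcup_{j_1+\dots+j_n\le\Delta}X_{j_1}\times\dots\times X_{j_n}.$$
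Consequently,
$$|Q|\le\binom{n+\Delta}{\Delta}2^\Delta,\qquad\sup_{[-1,1]^n}|P|\le\binom{n+\Delta}{\Delta}3^\Delta\max_Q|P|.\tag{5}$$

Now split $[-1,1]$ into a constant number of equal intervals. Take them so short that the closed disc around each midpoint, with radius 12 times the half-length, lies in $\Omega$. This splits the cube into $2^{O(n)}$ subcubes. Let $Q_n$ be the union of rescaled copies of $Q$, one in each subcube.

Fix a subcube and rescale it to $[-1,1]^n$. Cauchy's estimate for $\zeta\mapsto f(\zeta x)$ bounds the homogeneous part of $f$ of degree $j$ by $2\cdot12^{-j}$. So the Taylor polynomial $P$ of degree $\Delta$ satisfies $|f-P|\le12^{-\Delta}$ on the subcube. By (5),
$$|f|\le2^{T+\Delta}3^\Delta\cdot2\cdot12^{-\Delta}+12^{-\Delta}\le2^{T+2-\Delta}.\qquad∎$$

**Proof of Theorem 5.** It suffices to obtain error $O(\epsilon)$. Take $T$ as in Algorithm 1 and put $\delta=\epsilon/T$. For pasts of length $t\le T$, define
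$$\operatorname{dist}(p,p')=\max_{q\in[-1,1]^{T-t}}\|U(pq)-U(p'q)\|_\infty.$$

Suppose that finite sets $P_t$ and maps $\mathrm{next}_t$ satisfy
$$\operatorname{dist}\big(pr,\ \mathrm{next}_t(p,r)\big)\le\delta\tag{6}$$
for all $p\in P_t$ and all rewards $r$ of $M$. Along a reward sequence $(r_t)$, replace $p_tr_t$ by $p_{t+1}$ one step at a time. Each replacement changes the value of $U$ on the truncated word by at most $\delta$. With (A2),
$$\|U(r_0r_1\cdots)-U(p_T)\|_\infty\le T\delta+C\theta^T\le2\epsilon.$$
Since $\Phi$ is Lipschitz on $[-2,2]^m$, every policy has the same objective in $M$ and in the augmented MDP, up to $O(\epsilon)$.

In a finite-horizon MDP, the state-action frequencies of all policies form the polytope defined by the flow equations. Each point of it is attained by a randomized Markov policy, obtained by normalizing the frequencies (Altman 1999). A Markov policy of the augmented MDP is a policy of $M$ with $\max_t|P_t|$ memory states.

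*Part 1.* Take $P_t$ to be a maximal subset of $[-1,1]^t$ with pairwise distances at least $\delta$. Lemma 3, applied to the functions $p\mapsto U_i(pq)$, bounds its size. Maximality gives (6) for all $r\in[-1,1]$.

*Part 2.* When Algorithm 1 merges two pasts, their true signatures differ by at most $3\tau/4$. Lemma 4, applied to each component of their difference, bounds their distance by $2^{T+2-\Delta}\le\delta$. So (6) holds.

The expected payoff is linear in the frequencies, so Step 4 consists of linear programs. It finds a payoff within $\epsilon$ of each achievable payoff. Hence the returned policy and value have error $O(\epsilon)$.

Any two retained pasts have distance greater than $\tau/4$, so Lemma 3 gives $|P_t|=O(\tau^{-3D})$. Since $T$ and $\Delta$ are $O(\log(1/\epsilon))$, both $1/\tau$ and $|Q_n|$ are $\epsilon^{-O(1)}$, with exponents depending only on $\Omega$ and $\theta$. There are $O(\epsilon^{-m})$ linear programs. The time bound follows.

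*Part 3.* If $U$ has degree $d$, inequality (5) with $\Delta=d$ applies directly to the differences $q\mapsto U_i(pq)-U_i(p'q)$. Use that set $Q$ for the tests, and the threshold $\tau=\delta/\big(\binom{T+d}{d}3^d\big)$. Then (6) still holds, and both $|Q|$ and $1/\tau$ are polynomial in $T/\epsilon$. ∎

### A.3 Lower bounds

**Proof of Lemma 6.** By (A1) and (A2), the means of lotteries are dense in the convex hull of the range of $U$. By (A4), there are $m$ lotteries at whose means the gradients of $\Phi$ form a basis. Each $U_i$ is a linear combination of their local utilities.

Choose $p\in[-1,1]^t$ at which the span in (2) has dimension at least $3m(k+1)$. For one of the $m$ local utilities $u$, there are then $N=3k+3$ words $q^j$ with linearly independent gradients $\nabla_pu(pq^j)$. Independence is an open condition, so we may take $p$ rational and interior, and the $q^j$ rational.

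Now $\Gamma$ is injective and $\dim S\ge3k+1$. After deleting coordinate $t-1$, the space $\Gamma S$ still has dimension at least $3k$. It therefore projects onto some $3k$ of the remaining coordinates. ∎

**Proof of Lemma 7.** *Writing and reading maps.* Split $I$, in increasing order, into triples $I_1,\dots,I_k$. Let $\bar g=\Gamma\mathbf 1/N$. For each $i$, choose an injective linear map $E_i:\mathbb R^2\to\mathbb R^t$ whose range is supported on $I_i$ and orthogonal to $\bar g$. This is possible because $|I_i|=3$.

By the register property, there are linear maps $Z_i:\mathbb R^2\to S$ such that $\Gamma Z_i$ agrees with $E_i(E_i^\top E_i)^{-1}$ on the rows in $I$. Then, for $y,y'\in\mathbb R^2$,
$$\langle\Gamma Z_iy,\ E_{i'}y'\rangle=\mathbf 1[i=i']\,\langle y,y'\rangle.\tag{7}$$

These maps can be chosen by Gaussian elimination. Their entries are then fixed rational functions of finitely many values and first derivatives of $U$ and $\Phi$. By (A3) and finite differences, they can be computed to $b$ bits in time $\mathrm{poly}(b)$.

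*The MDP.* Let $\delta=B^{-3}$ and $e(x)=(\cos(2\pi x/B),\sin(2\pi x/B))$. With probability $1-\delta^2$, the MDP draws a word from the lottery defining $u$ and emits it, with no decisions. With probability $\delta^2$, it proceeds as follows.

1. At times $0,\dots,t-1$ it emits the word $p+\delta\xi$, where $\xi=\sum_iE_ie(x_i)$. The symbol $x_i$ is produced at the first time of $I_i$, by an action or by the random draw of that state. It is kept in the state only until the last time of $I_i$.
2. The transition into time $t-1$ draws the question $F$. The action at that time is the answer. Since $t-1\notin I$, no symbol is needed to emit its reward.
3. The next transition draws $j\in\{1,\dots,N\}$ from the probability vector
$$\omega=\mathbf 1/N+\alpha\sum_{i\in F}Z_ie(a_i).$$
The MDP then emits $q^j$.

Every branch ends in an absorbing state with reward zero. The entries of $\omega$ sum to one because each $Z_i$ maps into $S$. They are positive for a small rational constant $\alpha>0$. The rewards lie in $[-1,1]$ for large $B$ because $p$ is interior.

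*The objective.* Condition on the symbols, the question and the answer. Taylor's theorem gives
$$\sum_j\omega_j\,u\big((p+\delta\xi)q^j\big)=\sum_j\omega_j\,u(pq^j)+\delta\langle\Gamma\omega,\xi\rangle+O(\delta^2).$$
By the definition of $S$, the first term on the right equals $\bar u=\frac1N\sum_ju(pq^j)$. By (7) and $\langle\bar g,\xi\rangle=0$, the second equals $\alpha\delta\cdot\mathrm{score}$.

Let $v$ be the mean of $U$ under the lottery, and let $v_\pi$ be its mean given that the quiz is run. Expanding $\Phi$ at $v$,
$$\begin{aligned}\eta_\pi&=\Phi\big(v+\delta^2(v_\pi-v)\big)\\&=\Phi(v)+\delta^2\big(\bar u-\langle\nabla\Phi(v),v\rangle\big)+\alpha\delta^3\,\mathbb E_\pi[\mathrm{score}\mid\text{the quiz is run}]+O(\delta^4).\end{aligned}$$
This is (3).

Finally, round the perturbed rewards and the vectors $\omega$ to $O(\log B)$ bits, keeping each $\omega$ a probability vector. This changes every $\eta_\pi$ by $O(B^{-12})$. There are $O(B^2)$ actions and nonzero transition probabilities, so $|M|=O(B^2\log B)$. ∎

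**Proof of Theorem 8.** Take a $k$-register from Lemma 6 and set $\epsilon=B^{-12}$, so that $|M|/\epsilon\le B^{15}$.

*Memory.* Let the symbols be random, let the questions be the singletons, and allow every answer. Condition throughout on the quiz being run.

A policy that remembers everything scores $1$. By (3), an $\epsilon$-optimal policy has expected score $1-O(B^{-3})$. A wrong answer loses at least $8/B^2$, so each of the $k$ questions is answered wrongly with probability $O(1/B)$.

Suppose that the policy has $K$ memory states. The question is independent of the pair $(x,z_{t-1})$, and the distribution of the answer depends only on the question and $z_{t-1}$. From $z_{t-1}$ alone, sample an answer to every question. For large $B$, a union bound shows that this recovers all of $x$ with probability at least $1/2$.

A uniform element of a set of size $B^k$ can be recovered from a $K$-valued message with probability at most $K/B^k$. Hence $K\ge B^k/2$.

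*Time.* Take a simple graph on $\{1,\dots,B\}$ with at least one edge. Let the agent choose the symbols, let the questions be all pairs of indices, and allow as answers the edges, in either orientation.

If the graph has a $k$-clique, the agent writes it and always scores $2$. Otherwise, for every choice of $x$, some pair $(x_i,x_j)$ is not an edge. That question is asked with probability at least $1/k^2$ and forces a wrong symbol. The expected score is then at most $2-8/(kB)^2$.

By (3), the values of $\eta^*$ in the two cases are separated by at least $8\alpha k^{-2}B^{-11}-O(B^{-12})$, around a computable threshold. For large $B$, an $\epsilon$-approximation distinguishes them. An algorithm running in time $O((|M|/\epsilon)^{c_1k})$ would thus decide $k$-Clique in time $O(B^{15c_1k}+B^3)$. Take $c_1=c_0/15$ and $k_1=\max\{2,k_0,3/c_0\}$. ∎

### A.4 Applications

**Proof of Theorem 9.** Let $V_t$ be the linear span of the functions $p\mapsto U_i(pq)$ on $[-1,1]^t$, over all words $q$ and all $i$.

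Given a system of order $N$, we have $U(pq)^\top=A_0(p_0)\cdots A_{t-1}(p_{t-1})\Psi_t(q)$. So $\dim V_t\le N$ for all $t$, and $D\le N$.

Conversely, let $D<\infty$. The space $V_t$ consists of polynomials of degree at most $d$. As in the proof of Lemma 2, near a generic point a basis of $V_t$ factors through at most $D$ coordinates. If $\dim V_t>\binom{D+d}{d}$, some nontrivial combination of the basis vanishes to order $d+1$ at that point. It is then the zero polynomial, a contradiction.

Write a basis of $V_t$ as a row vector $b_t(p)$, with $b_0=1$. There is a unique matrix $\Psi_t(q)$ such that $U(pq)^\top=b_t(p)\Psi_t(q)$ for all $p$. This also holds for infinite $q$, by (A2) and because $V_t$ is finite-dimensional. The entries of $\Psi_t(q)$ are fixed linear combinations of finitely many values $U_i(pq)$, so they are bounded and measurable.

Fixing the last coordinate to $r$ maps $V_{t+1}$ into $V_t$. Hence $b_{t+1}(pr)=b_t(p)A_t(r)$ for some matrix $A_t(r)$. Uniqueness now gives $\Psi_t(rq)=A_t(r)\Psi_{t+1}(q)$. The last assertion follows from Theorem 1. ∎

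**Proof of Theorem 10.** For the volatility objective, take
$$U_1=(1-\gamma)\sum_t\gamma^tr_t,\qquad U_2=(1-\gamma)\sum_t\gamma^tY_t^2,\qquad\Phi(a,b)=a-\lambda\big(b-h(\gamma)^2a^2\big).$$
For the utility objective, take $m=1$ and $\Phi(a)=a$. Conditions (A1)–(A3) follow, after rescaling, from the discounting and the assumptions on $h$ and $\varphi$. Condition (A4) holds in the first case because $\lambda h(\gamma)>0$, and trivially in the second.

We have $U_2(r)=r^\top Wr$, where $W$ is symmetric and
$$W_{s,n}=\gamma^nc_{n-s}\quad(n\ge s),\qquad c_j=(1-\gamma)\sum_i\gamma^ih_ih_{i+j}.\tag{8}$$
For a sequence $a$, let $\operatorname{rk}(a)$ be the rank of the Hankel matrix $[a_{i+j+1}]_{i,j\ge0}$. By Kronecker's theorem, it is finite exactly when $\sum_ja_jz^j$ is rational. We claim that
$$\operatorname{rk}(c)\le D\le\operatorname{rk}(h)+2.\tag{9}$$

For the upper bound, fix a past of length $t$. The terms involving $Y_0,\dots,Y_{t-1}$ contribute one gradient that does not depend on the future, and $U_1$ contributes another. A term involving $Y_n$ with $n\ge t$ contributes a multiple of $(h_{n-s})_{s<t}$. These last vectors span at most $\operatorname{rk}(h)$ dimensions.

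For the lower bound, take $p=0$ and differentiate the gradients in (2) with respect to $r_n$, for $n\ge t$, at $q=0$. The derivatives remain in the span of the gradients. They equal $(W_{s,n})_{s<t}$ times $2$ or $\varphi''(0)$. Letting $t$ grow proves (9).

It remains to show that $h$ is rational whenever $c(z)=\sum_{j\ge0}c_jz^j$ is. Comparing coefficients on the annulus $\gamma<|z|<1$ gives
$$(1-\gamma)\,h(z)\,h(\gamma/z)=c(z)+c(\gamma/z)-c_0.$$
If the right side is rational, dividing by $h(\gamma/z)$ continues $h$ meromorphically to $|z|>\gamma$, including infinity. Since $h$ is holomorphic on $|z|<1$, it is meromorphic on the sphere, and hence rational.

We now check the table. If $h_j=\sum_lw_l\rho_l^j$ with $w_l>0$ and $n$ distinct $\rho_l\in(0,1)$, then $c_j=(1-\gamma)\sum_lw_lh(\gamma\rho_l)\rho_l^j$, and both Hankel ranks equal $n$. For a window of length $L$, the last nonzero term of both sequences has index $L-1$, so both ranks equal $L-1$. Finally, if the coefficients of a rational series tend to zero, they do so geometrically. This excludes power laws. ∎

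**Proof of Theorem 11.** We construct a $k$-register whose constants are polynomial in $k$. Let $L=3k+2$, $t=L-1$, $p=0$ and $I=\{0,\dots,3k-1\}$. Use the lottery concentrated on the zero word, so that $u=U_1-U_2$. In (8),
$$c_j=(1-\gamma^{L-j})/L^2\quad(j\le L),\qquad c_j=0\quad(j\ge L).$$

For $s\in I$, let $q^s$ be the future with rewards $\frac12(\gamma,\,-1-\gamma,\,1)$ at times $s+L-1$, $s+L$ and $s+L+1$, and zeros elsewhere. Index it by absolute time. Then $\sum_nq^s_n=\sum_n\gamma^nq^s_n=0$. For $s'<t$, the entry $(Wq^s)_{s'}$ is as follows.

- If $s'<s$, all three lags are at least $L$, so the entry is zero.
- If $s'>s$, all three lags are at most $L$, so the entry is $L^{-2}\sum_nq^s_n(\gamma^n-\gamma^{L+s'})=0$.
- If $s'=s$, only the lag $L-1$ contributes, and the entry is $\gamma^{s+L}/(2L^3)$.

Use the $N=6k$ futures $\pm q^s$. Since $U_1(pq^s)=0$, the two signs have the same local utility. So the vector $w$ with entries $+1$ at $q^s$ and $-1$ at $-q^s$ belongs to $S$. Moreover, $\Gamma w$ is $-2\gamma^{s+L}L^{-3}$ times the $s$-th unit vector, and $\gamma^{s+L}\ge1/16$. This is a $k$-register.

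Here $\bar g=(1-\gamma)(\gamma^s)_{s<t}$, so we can take the columns of $E_i$ to be $(\gamma,-1,0)$ and $(0,\gamma,-1)$ on $I_i$. The maps $Z_i$ can then be taken rational, of norm $O(L^3)$, and computable in time polynomial in $L$. We may take $1/\alpha=O(L^4)$.

On $\Omega^T$, the functions $U_1$ and $U_2$ are bounded independently of $L$, and so are the second derivatives of $\Phi$. Every constant in the proofs of Lemma 7 and Theorem 8 is therefore bounded by a fixed polynomial in $L$. Both proofs apply as soon as $B$ exceeds another such polynomial.

Given a Clique instance in which $k\ge2$ is part of the input, pad the graph with isolated vertices until $B$ is this large. The reduction in Theorem 8 then runs in polynomial time, with $1/\epsilon=B^{12}$. This proves NP-hardness. The quiz with random symbols, for $B=\mathrm{poly}(L)$, requires at least $B^k/2\ge2^{\Omega(L)}$ memory states. ∎
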